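\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{itemsep=0pt,parsep=2pt,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ks}{\kappa_{\mathrm s}}
\newcommand{\ws}{w_{\mathrm s}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\uq}{\underline{q}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Critical Noise Growth for Stability in\\ Asynchronous Stochastic Approximation}
\author{Claude}
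\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.2cm}

\noindent{\bf Abstract:} In this paper, we determine how fast the noise in asynchronous stochastic approximation may grow with the iterates before the Borkar--Meyn criterion ceases to ensure stability. Existing theorems for this framework require linear growth. We show that for stepsizes $1/n$, the boundary lies at $\|x\|\ln\|x\|$, for every mean field that meets the criterion and every moment order $p>1$. Under variance bounds we find the exact critical constant, and we construct a two-valued noise that makes the iterates diverge above it. The constant is $2.485\ldots$ for synchronous updates and $2.485\ldots/d$ when $d$ components are updated one at a time and equally often. Every other admissible schedule lies between these two.

\section{Introduction}

This paper concerns the amount of noise that an asynchronous stochastic approximation (SA) algorithm can withstand. The algorithms in question generate vectors $x_n\in\R^d$. At iteration $n$, they choose a nonempty set $Y_n\subset\I:=\{1,\ldots,d\}$, leave the components outside $Y_n$ as they are, and set
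\begin{equation}\label{eq-alg0}
x_{n+1}(i)=x_n(i)+\alpha_{\nu(n,i)}\big(h_i(x_n)+M_{n+1}(i)+\epsilon_{n+1}(i)\big),\qquad i\in Y_n.
\end{equation}
Here $\{\alpha_n\}$ is a stepsize sequence, $\nu(n,i)$ counts the earlier updates of component $i$, $\{M_n\}$ is a martingale difference sequence, and $\epsilon_{n+1}$ is a bias that becomes negligible relative to $1+\|x_n\|$.

Yu, Wan, and Sutton \cite{YWS23} proved that such an algorithm is stable, meaning that $\{x_n\}$ is bounded almost surely (a.s.), if $h$ meets the criterion of Borkar and Meyn \cite{BoM00}, the stepsizes and the sets $Y_n$ meet conditions due to Borkar \cite{Bor98}, and
\begin{equation}\label{eq-linear}
\E[\|M_{n+1}\|^2\mid\F_n]\le K^2(1+\|x_n\|^2).
\end{equation}
Their theorem underlies the convergence theory of average-reward Q-learning \cite{WYS24}. Its advance is in the noise conditions: earlier work took the noise to be a Lipschitz function of $x_n$ driven by i.i.d.\ variables \cite{Bor98,BoM00}, or to be a.s.\ bounded by a multiple of $1+\|x_n\|$ \cite{Bha11}. A later version \cite{YWS24} replaces $K$ by an a.s.\ bounded random sequence. In related settings, Nguyen et al.\ \cite{NNNM26} replace the second moment by any moment of order $p>1$, and Karandikar and Vidyasagar \cite{KaV} let $K$ increase with $n$. All these results keep the noise linear in $\|x_n\|$. Faster growth is usually handled by modifying the algorithm, for instance through adaptive stepsizes \cite{Kam12} or expanding projections \cite{AnV14}. To our knowledge, the growth that the unmodified algorithm tolerates has not been determined, even in the synchronous case.

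Our main contribution is to determine it, with matching stability proofs and divergent examples. For $\alpha_n=1/(n+1)$, the results read as follows. Suppose the conditional $L_p$-norm of the noise is at most a constant times $\sigma(\|x_n\|)$, where $\sigma(r)/r$ is nondecreasing for large $r$. Such a bound guarantees stability, whatever the constant, if and only if
\[
p>1\qquad\text{and}\qquad\liminf_{r\to\infty}\frac{\sigma(r)}{r\ln r}=0
\]
(Theorem~\ref{thm-1}). At the boundary, with a standard deviation of about $K\|x_n\|\ln\|x_n\|$, the constant $K$ decides the outcome. Its critical value is
\begin{equation}\label{eq-ks}
\ks:=\min_{w>0}\frac{2w}{\ln(1+w^2)}=2.485\ldots
\end{equation}
for synchronous updates, and $\ks/d$ for cyclic or uniformly random single-component updates (Theorem~\ref{thm-3} and Cor.~\ref{cor-1}). These values come from a general result (Theorem~\ref{thm-2}): for all the stepsizes and schedules allowed in \cite{YWS23}, the critical constant is that of a noise-free scalar recursion. In particular, it does not depend on $h$. A stronger restoring force does not raise it, and a weaker one does not lower it.

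The constant \eqref{eq-ks} has a simple explanation. A centered perturbation whose standard deviation is $z\|x\|$ can raise $\ln\|x\|$ by $\frac12\ln(1+z^2)$ with certainty, and by no more on average. If $\ln\|x_n\|\approx vn$, then $z\approx Kv$ at every iteration, and the growth sustains itself when $\frac12\ln(1+K^2v^2)\ge v$. Most of our work goes into showing that there is no slower way to escape and that the drift cannot shift this balance.

Section~\ref{sec-prel} states the conditions and the theorems and collects preliminary facts. Section~\ref{sec-stab} proves the stability assertions. Section~\ref{sec-instab} constructs the divergent examples and evaluates the critical constant, and Section~\ref{sec-disc} offers closing remarks. The Appendix treats noise exactly at the critical level.

\section{Framework, Main Results, and Preliminary Analysis}\label{sec-prel}

Let $\|\cdot\|$ be the Euclidean norm, let $\jb{x}:=(1+\|x\|^2)^{1/2}$, and let $[a]$ denote the integer part of $a$. As in \cite{YWS24}, we put $\nu(n,i):=\sum_{k<n}\ind\{i\in Y_k\}$. In vector form, \eqref{eq-alg0} is
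\begin{equation}\label{eq-alg}
x_{n+1}=x_n+D_n\big(h(x_n)+M_{n+1}+\epsilon_{n+1}\big),
\end{equation}
where $D_n$ is the diagonal matrix with entries $\alpha_{\nu(n,i)}\ind\{i\in Y_n\}$. The variables $x_n,Y_n,M_n,\epsilon_n$ are adapted to a filtration $\{\F_n\}$. We call $\{Y_n\}$ the \emph{schedule}. It may depend on the iterates, and we call it \emph{exogenous} if it is drawn in advance, so that it is $\F_0$-measurable. We write
\[
u_n:=\ln\jb{x_n},\qquad \beta_n:=\|D_n\|=\max_{i\in Y_n}\alpha_{\nu(n,i)},\qquad t(n):=\sum_{k<n}\alpha_k .
\]
The next four assumptions are in force throughout.

\begin{assumption}[The function $h$]\label{as-h}
The function $h$ is Lipschitz continuous. The functions $h_c(x):=h(cx)/c$ converge locally uniformly to a limit $h_\infty$ as $c\to\infty$, and the origin is a globally asymptotically stable equilibrium of $\dot x=h_\infty(x)$.
\end{assumption}

\begin{assumption}[The noise terms]\label{as-ns}
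Each $M_{n+1}$ is integrable, with $\E[M_{n+1}\mid\F_n]=0$. Moreover, $\|\epsilon_{n+1}\|\le\delta_{n+1}\jb{x_n}$, where $\delta_n\to0$ a.s.
\end{assumption}

\begin{assumption}[The stepsizes]\label{as-ss}\hfill
\begin{enumerate}
\item[\rm(i)] $\{\alpha_n\}$ is positive and eventually nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.
\item[\rm(ii)] $\sup_n\alpha_{[sn]}/\alpha_n<\infty$ for every $s\in(0,1)$.
\item[\rm(iii)] $t([sn])/t(n)\to1$ for every $s\in(0,1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[The schedule]\label{as-us}\hfill
\begin{enumerate}
\item[\rm(i)] For some constant $\Delta>0$ and all $i\in\I$, $\liminf_n\nu(n,i)/n\ge\Delta$ a.s.
\item[\rm(ii)] Let $N(n,s):=\min\{m>n:\sum_{k=n}^m\alpha_k\ge s\}$. For all $s>0$ and $i,j\in\I$, the ratio of $\sum_{k=\nu(n,i)}^{\nu(N(n,s),i)}\alpha_k$ to $\sum_{k=\nu(n,j)}^{\nu(N(n,s),j)}\alpha_k$ converges a.s.\ as $n\to\infty$.
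\end{enumerate}
\end{assumption}

We fix a Lipschitz constant $L$ of $h$ that also satisfies $\|h(x)\|\le L\jb{x}$. The assumptions above are those of \cite{YWS23} with the variance bound \eqref{eq-linear} removed. In its place we consider the following family of conditions.

\begin{definition}
A \emph{growth function} is a nondecreasing function $\gamma:[0,\infty)\to(0,\infty)$. For $p\in[1,\infty)$, the noise satisfies \emph{condition $G(p,\gamma)$} if
\[
\E[\|M_{n+1}\|^p\mid\F_n]^{1/p}\le K_n\,\jb{x_n}\,\gamma(\ln\jb{x_n})\quad\text{a.s., for all }n\ge0,
\]
where the $K_n\ge0$ are finite and $\F_n$-measurable, and $\bar K:=\limsup_nK_n<\infty$ a.s. We call $\bar K$ the \emph{intensity} of the noise.
\end{definition}

\begin{remark}[About the conditions]\label{rmk-cond}\hfill\\
(a) The noise conditions of \cite{YWS23,YWS24} correspond to $p=2$ and $\gamma\equiv1$. Growth of order $\|x\|\ln\|x\|$ corresponds to $\gamma(u)=1+u$.\\[2pt]
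(b) Our explicit criteria concern \emph{regular} stepsizes, by which we mean that $\alpha_{[sn]}/\alpha_n\to1/s$ for all $s>0$. The usual choices under Assumption~\ref{as-ss}, of orders $1/n$, $1/(n\ln n)$, and $(\ln n)/n$, are regular. Theorem~\ref{thm-2} does not need regularity.\\[2pt]
(c) The linear bound on the bias cannot be weakened to $\delta_{n+1}\jb{x_n}\gamma(u_n)$ for any unbounded $\gamma$. Take $M_n=0$, $\epsilon_{n+1}=x_n-h(x_n)$, and $x_0\ne0$. Then $x_{n+1}=(I+D_n)x_n$, so $\|x_n\|\to\infty$, and the weakened bound holds with $\delta_{n+1}=(1+L)/\gamma(u_n)\to0$. Only the centered noise leaves room for faster growth.\qed
\end{remark}

\subsection{Threshold Theorems}

For a growth function $\gamma$, let $\ug:=\liminf_{n\to\infty}\alpha_n\gamma(n)$.

\begin{theorem}[Admissible noise conditions]\label{thm-1}
Let the stepsizes be regular.
\begin{enumerate}
\item[\rm(i)] If $p>1$ and $\ug=0$, then $\{x_n\}$ is bounded a.s.\ under condition $G(p,\gamma)$.
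\item[\rm(ii)] If $p=1$ or $\ug>0$, then for every $h$, every exogenous schedule, and every $x_0\in\R^d$, there is a noise satisfying $G(p,\gamma)$, with constant $K_n$ and $\epsilon_n=0$, for which $\{x_n\}$ is unbounded a.s.
\end{enumerate}
\end{theorem}

For $p=2$ we can locate the threshold exactly. Let $\psi(z):=\frac12\ln(1+z^2)$. Given a sample path of the schedule and a parameter $\kappa\ge0$, consider the scalar recursion
\begin{equation}\label{eq-rec}
U_{n+1}=U_n+\psi\big(\kappa\beta_n\gamma(U_n)\big),\qquad U_0\ge0.
\end{equation}
Its solutions are nondecreasing in $n$, $U_0$, and $\kappa$. Define the \emph{critical intensity}
\[
\kappa^*:=\sup\{\kappa\ge0:\text{ every solution of \eqref{eq-rec} is bounded}\}\in[0,\infty].
\]
It depends only on $\gamma$, the stepsizes, and the sample path of the schedule.

\begin{theorem}[Critical intensity]\label{thm-2}
Let $\gamma$ be any growth function.
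\begin{enumerate}
\item[\rm(i)] Under condition $G(2,\gamma)$, $\{x_n\}$ is bounded a.s.\ on the event $\{\bar K<\kappa^*\}$.
\item[\rm(ii)] For every $h$, every exogenous schedule, and every constant $K>0$, there is a conditionally two-valued noise satisfying $G(2,\gamma)$, with $K_n=K$ and $\epsilon_n=0$, that has the following property. For almost every sample path of the schedule with $\kappa^*<K$, there is an $R<\infty$ such that $\|x_0\|\ge R$ implies $\|x_n\|\to\infty$, whichever values the noise takes.
\end{enumerate}
\end{theorem}

We say that a sample path of the schedule has \emph{frequencies $q$} if $n^{-1}\sum_{k<n}\ind\{Y_k=Y\}\to q(Y)$ for every nonempty $Y\subset\I$. In that case we put $q_i:=\sum_{Y\ni i}q(Y)\ge\Delta$ and
\[
\uq(Y):=\min_{i\in Y}q_i,\qquad\Psi(w):=\sum_Yq(Y)\,\psi\big(w/\uq(Y)\big).
\]
Multiplying $\gamma$ by a constant divides $\kappa^*$ by that constant, so when $0<\ug<\infty$ we may normalize $\ug=1$.

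\begin{theorem}[Values of the critical intensity]\label{thm-3}
For regular stepsizes, the following hold a.s.
\begin{enumerate}
\item[\rm(i)] If $\ug=1$, then $2/(\pi d)\le\kappa^*\le\ks$. There is a growth function with $\ug=1$ for which $\kappa^*=2/(\pi d)$ whenever all the sets $Y_n$ are singletons.
\item[\rm(ii)] If $\alpha_n\gamma(n)\to1$, then $\ks/d\le\kappa^*\le\ks$.
\item[\rm(iii)] If $\alpha_n\gamma(n)\to1$ and the schedule has frequencies $q$, then
\begin{equation}\label{eq-formula}
\kappa^*=\min_{w>0}\frac{w}{\Psi(w)}.
\end{equation}
This equals $\ks$ if and only if $q(\I)=1$, and it equals $\ks/d$ if and only if $q(\{i\})=1/d$ for all $i$.
\end{enumerate}
\end{theorem}

In the most common setting we can also decide the case $K=\kappa^*$.

\begin{cor}\label{cor-1}
Let $\alpha_n=1/(n+1)$. Let the schedule be an exogenous irreducible Markov chain, possibly periodic, on a family of nonempty sets covering $\I$, and let $q$ be its stationary distribution. For any given $h$, the bound
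\[
\E[\|M_{n+1}\|^2\mid\F_n]\le K^2\jb{x_n}^2(1+\ln\jb{x_n})^2
\]
guarantees a.s.\ boundedness from every $x_0$ if and only if $K$ is strictly less than the number \eqref{eq-formula}.
\end{cor}

\begin{remark}\label{rmk-cvg}
The convergence analysis in \cite[Sec.~4]{YWS23} proceeds path by path once $\{x_n\}$ is bounded and $\sum_nD_nM_{n+1}$ converges. For $p>1$, this series converges a.s.\ on the event that $\{x_n\}$ is bounded (see the paragraph after Lemma~\ref{lem-fast}). Thus in Theorems~\ref{thm-1}(i) and~\ref{thm-2}(i), the iterates also converge to a compact, connected, internally chain transitive invariant set of $\dot x=h(x)$.\qed
\end{remark}

\subsection{Preliminary Analysis}

Let $\tilde t(n):=\sum_{k<n}\tr D_k$, and let $\tilde\lambda(\tau):=D_n/\tr D_n$ for $\tau\in[\tilde t(n),\tilde t(n+1))$.

\begin{lemma}\label{lem-basic}\hfill
\begin{enumerate}
\item[\rm(i)] There are $c>0$ and $b\ge1$ such that $\alpha_{2n}\ge c\alpha_n$ and $\alpha_n\ge n^{-b}$ for all large $n$. For every $\eta>0$, $t(n)=O(n^\eta)$ and $\alpha_n=O(n^{\eta-1})$.
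\item[\rm(ii)] There is a constant $C$ such that a.s., $\alpha_n\le\beta_n\le C\alpha_n$ for all large $n$. For every function $f\ge0$ and every $n$, $\sum_{k<n}f(\beta_k)\le d\sum_{k<n}f(\alpha_k)$.
\item[\rm(iii)] Almost surely, for every $T>0$ and every square-integrable $f:[0,T]\to\R^d$,
\[
\int_0^T\tilde\lambda(\tau+s)f(s)\,ds\to\frac1d\int_0^Tf(s)\,ds\quad\text{as }\tau\to\infty.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assumption~\ref{as-ss}(ii) gives $\alpha_{2n}\ge c\alpha_n$. Iterating this and using monotonicity gives the polynomial lower bound. Assumption~\ref{as-ss}(iii) gives $t(2n)/t(n)\to1$, hence $t(n)=O(n^\eta)$. By monotonicity, $n\alpha_n\le2t(n)$ for large $n$.

(ii) For large $n$ we have $[\Delta n/2]\le\nu(n,i)\le n$, so the first claim follows from Assumption~\ref{as-ss}(i)--(ii). The second holds because each component uses each stepsize $\alpha_k$ at most once, and before iteration $n$ only those with $k<n$.

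(iii) This is \cite[Lemma~4]{YWS23} (see also \cite{YWS24}), which builds on \cite{Bor98}. It concerns only the stepsizes and the schedule.
\end{proof}

\begin{lemma}\label{lem-reg}
Let the stepsizes be regular.
\begin{enumerate}
\item[\rm(i)] If $k_n/n\to s>0$, then $\alpha_{k_n}/\alpha_n\to1/s$. Also, $\sum_{k\ge n}\alpha_k^2\sim n\alpha_n^2$. For each $\eta\in(0,1)$ there is an $A<\infty$ such that for all $k,\ell\ge0$,
\begin{equation}\label{eq-potter}
\alpha_k/\alpha_\ell\le A\max\{y^{1-\eta},y^{1+\eta}\},\quad\text{where }y=(\ell+1)/(k+1).
\end{equation}
\item[\rm(ii)] For $p>1$, $w>0$, and $0\le a<a'\le\infty$,
\[
\lim_{\ell\to\infty}\frac1\ell\sum_{a\ell\le k<a'\ell}\ln\big(1+(w\alpha_k/\alpha_\ell)^p\big)=\int_a^{a'}\ln\big(1+(w/s)^p\big)\,ds.
\]
For $a=0$ and $a'=\infty$, the integral equals $\pi w/\sin(\pi/p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) consists of the uniform convergence theorem, Karamata's theorem, and Potter's bounds for a regularly varying sequence of index $-1$ \cite[Secs.~1.5 and~1.9]{BGT87}. For (ii), write the normalized sum as an integral of $\ln(1+(w\alpha_{[s\ell]}/\alpha_\ell)^p)$ over $s$. Since $(\ell+1)/([s\ell]+1)\le2/s$, the bound \eqref{eq-potter} with $(1-\eta)p>1$ justifies dominated convergence. Integration by parts turns the full integral into $pw\int_0^\infty(1+s^p)^{-1}ds=\pi w/\sin(\pi/p)$.
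\end{proof}

We will use two elementary inequalities. First, for $p\in(1,2]$ there is an $a_p\in[1,\infty)$, with $a_2=1$, such that for vectors $y,z$ in a Euclidean space,
\begin{equation}\label{eq-smooth}
\|y+z\|^p\le\|y\|^p+p\|y\|^{p-2}\,y\cdot z+a_p\|z\|^p,
\end{equation}
where the middle term is $0$ if $y=0$. (Scale to $\|y\|=1$. For $\|z\|\le\frac12$ use Taylor's theorem; for $\|z\|>\frac12$ every term is $O(\|z\|^p)$.) For martingale differences $Z_k$, \eqref{eq-smooth} yields the inequality $\E\|\sum_kZ_k\|^p\le a_p\sum_k\E\|Z_k\|^p$ of von Bahr and Esseen \cite{vBE65}. Second, for $0<\kappa<\kappa'$ there is an $\eta_0>0$ such that
\begin{equation}\label{eq-gain}
\psi(\kappa'z)-\psi(\kappa z)\ge\eta_0\min\{1,z^2\},\qquad z\ge0,
\end{equation}
because the left side is increasing in $z$ and is asymptotic to $(\kappa'^2-\kappa^2)z^2/2$ as $z\to0$.

\section{Stability Analysis}\label{sec-stab}

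This section proves Theorems~\ref{thm-1}(i) and~\ref{thm-2}(i). The proofs in \cite{BoM00,YWS23} rescale the iterates and use \eqref{eq-linear} to bound the rescaled noise uniformly over all scales. No such bound exists when $\gamma$ is unbounded. Instead, we ask how fast an unbounded sample path would have to escape. Section~\ref{sec-speed} bounds this speed from both sides, which is enough for Theorem~\ref{thm-1}(i). Section~\ref{sec-drift} converts the two bounds into an unbounded solution of \eqref{eq-rec}.

\subsection{Bounding the Speed of Escape from Above and Below}\label{sec-speed}

The first lemma is the only place where the stability of $h_\infty$ is used, and it requires nothing of $\{M_n\}$. Its proof is a pathwise form of the scaling argument of \cite{BoM00}. Scaling by a running maximum appears in \cite{Bha11}, and a compactness argument by contradiction in \cite{LCZ25}.

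\begin{lemma}\label{lem-iss}
Almost surely, there is a finite $B$ such that for all $m\ge n\ge0$,
\begin{equation}\label{eq-iss}
\jb{x_m}\le B\bigg(\jb{x_n}+\max_{n\le l\le m}\Big\|\sum_{k=n}^{l-1}D_kM_{k+1}\Big\|\bigg).
\end{equation}
\end{lemma}

\begin{proof}
Fix a sample path on which Lemma~\ref{lem-basic} holds and $\delta_n\to0$. It suffices to prove \eqref{eq-iss} with $\|x_m\|$ on the left. If this fails, then for every $j\ge1$ there are $n_j\le m_j$ that violate it with $B=j$. The violation persists if we replace $m_j$ by an index that maximizes $\|x_l\|$ over $n_j\le l\le m_j$. So we may assume that $c_j:=\|x_{m_j}\|$ is this maximum. Since $c_j>j$, we have $m_j\to\infty$.

Attraction to a globally asymptotically stable equilibrium is uniform on compact sets. Hence there is a $T>0$ such that every solution of $\dot y=h_\infty(y)/d$ with $\|y(0)\|\le1$ has $\|y(T)\|\le\frac12$. Let $l_j$ be the smallest index in $[n_j,m_j]$ for which $T_j:=\tilde t(m_j)-\tilde t(l_j)\le T$. Then $l_j\to\infty$. For $s\in[0,T_j]$, put $y_j(s):=x_k/c_j$ if $\tilde t(l_j)+s\in[\tilde t(k),\tilde t(k+1))$. Thus $\|y_j(s)\|\le1=\|y_j(T_j)\|$. By \eqref{eq-alg}, uniformly in $s\in[0,T_j]$,
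\begin{equation}\label{eq-scaled}
y_j(s)=y_j(0)+\int_0^s\tilde\lambda(\tilde t(l_j)+s')\,h_\infty(y_j(s'))\,ds'+o(1)\quad\text{as }j\to\infty.
\end{equation}
Indeed, the centered noise contributes at most $2/j$, the bias at most $2T\sup_{k>l_j}\delta_k$, and the last incomplete step $O(\sup_{k\ge l_j}\beta_k)$, while $h_{c_j}\to h_\infty$ uniformly on the unit ball.

Pass to a subsequence along which $T_j\to T'$, $y_j(0)$ converges, and either $l_j=n_j$ for all $j$ or $l_j>n_j$ for all $j$. Let $y$ solve $\dot y=h_\infty(y)/d$ with $y(0)=\lim_jy_j(0)$. By Lemma~\ref{lem-basic}(iii), the functions
\[
s\mapsto\int_0^s\big(\tilde\lambda(\tilde t(l_j)+s')-I/d\big)\,h_\infty(y(s'))\,ds'
\]
tend to $0$ pointwise. They have a common Lipschitz constant, so they tend to $0$ uniformly on $[0,T]$. Since $h_\infty$ is Lipschitz, \eqref{eq-scaled} and Gronwall's inequality give $\sup_{s\le T_j}\|y_j(s)-y(s)\|\to0$. Therefore $\|y(T')\|=1$.

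If $l_j=n_j$, then $\|y_j(0)\|\le1/j$, so $y\equiv0$. If $l_j>n_j$, then $T_j+\tr D_{l_j-1}>T$, so $T'=T$ and $\|y(T')\|\le\frac12$. Both cases are contradictions.
\end{proof}

The upper bound on the speed comes from a product supermartingale of the kind used by Robbins and Siegmund \cite{RoS71}.

\begin{lemma}\label{lem-slow}
Let $G(p,\gamma)$ hold with $p\in(1,2]$. Almost surely, there are finite $C_0,C_1\ge0$ such that
\[
u_n\le C_0+C_1t(n)+\frac1p\sum_{k<n}\ln\Big(1+a_p\big(K_k\beta_k\gamma(u_k)\big)^p\Big),\qquad n\ge0.
\]
\end{lemma}

\begin{proof}
Put
\[
\rho_{k+1}:=\frac{\jb{x_k+D_kM_{k+1}}}{\jb{x_k}}+(L+1)\beta_k,\qquad g_k:=\Big(1+a_p\big(K_k\beta_k\gamma(u_k)\big)^p\Big)^{1/p}.
\]
Apply \eqref{eq-smooth} in $\R^{d+1}$ to $y=(1,x_k)/\jb{x_k}$ and $z=(0,D_kM_{k+1})/\jb{x_k}$, and take conditional expectations. This shows that the first term of $\rho_{k+1}$ has conditional $L_p$-norm at most $g_k$. By Minkowski's inequality and $g_k\ge1$,
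\[
\E[\rho_{k+1}^p\mid\F_k]^{1/p}\le g_k+(L+1)\beta_k\le g_ke^{(L+1)\beta_k}.
\]
Hence $\prod_{k<n}\big(\rho_{k+1}g_k^{-1}e^{-(L+1)\beta_k}\big)^p$ is a positive supermartingale, and so it is bounded a.s. Taking logarithms, we get
\[
\sum_{k<n}\ln\rho_{k+1}\le O(1)+(L+1)\sum_{k<n}\beta_k+\sum_{k<n}\ln g_k.
\]
The function $\jb{\cdot}$ is $1$-Lipschitz, so $u_{k+1}-u_k\le\ln\rho_{k+1}$ whenever $\delta_{k+1}\le1$, which is true for all but finitely many $k$. Since $\sum_{k<n}\beta_k\le d\,t(n)$, the lemma follows.
\end{proof}

The lower bound says that a path that stays below a given level for too long is trapped there. It is a lock-in estimate in the spirit of Borkar \cite{Bor02}, applied at all levels at once.

\begin{lemma}\label{lem-fast}
Let $G(p,\gamma)$ hold with $p\in(1,2]$, and let $\theta:=(p-1)/4$. Almost surely on the event that $\{x_n\}$ is unbounded, there is a finite $C_2\ge0$ such that
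\[
(u_n+C_2)\,\gamma(u_n+C_2)\ge n^\theta\quad\text{for all large }n.
\]
\end{lemma}

\begin{proof}
For integers $\ell,J\ge1$, let $n_\ell:=\lceil(\ell\gamma(\ell))^{1/\theta}\rceil$, and consider the martingale
\[
Z^{\ell,J}_m:=\sum_{k=n_\ell}^{m-1}\ind\{u_k\le\ell,\ K_k\beta_k\le J\alpha_k\}\,D_kM_{k+1},\qquad m\ge n_\ell.
\]
By Lemma~\ref{lem-basic}(i), $\sum_{k\ge n}\alpha_k^p\le n^{-2\theta}$ for large $n$. So for large $\ell$,
\[
\sup_m\E\|Z^{\ell,J}_m\|^p\le a_p\big(Je^\ell\gamma(\ell)\big)^pn_\ell^{-2\theta}\le a_pJ^pe^{p\ell}\gamma(0)^{p-2}\ell^{-2}.
\]
By Doob's inequality and the Borel--Cantelli lemma, almost surely, for every $J$ there is an $\ell_0$ such that $\sup_m\|Z_m^{\ell,J}\|\le e^\ell/J$ for all $\ell\ge\ell_0$.

Fix an unbounded sample path with this property. Choose $J\ge3B$, with $B$ from Lemma~\ref{lem-iss}, so large that $K_k\beta_k\le J\alpha_k$ for all $k$. We claim that
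\begin{equation}\label{eq-trap}
u_n>\ell-\ln J\qquad\text{whenever }\ell\ge\ell_0\text{ and }n\ge n_\ell.
\end{equation}
Suppose instead that $\jb{x_n}\le e^\ell/J$, and let $m>n$ be the first index with $u_m>\ell$. The noise sums in \eqref{eq-iss} then equal $Z_l^{\ell,J}-Z_n^{\ell,J}$. Hence $\jb{x_m}\le3Be^\ell/J\le e^\ell$, a contradiction.

By \eqref{eq-trap}, $u_n\to\infty$. For large $n$ we may thus take $\ell=\lceil u_n+\ln J\rceil\ge\ell_0$. Then \eqref{eq-trap} forces $n<n_\ell$, and so $n^\theta\le\ell\gamma(\ell)$. This proves the lemma with $C_2=1+\ln J$.
\end{proof}

The martingales $Z^{\ell,J}$ are bounded in $L_p$, so they converge a.s. On a bounded sample path, one of them coincides with a tail of $\sum_kD_kM_{k+1}$. This gives the convergence used in Remark~\ref{rmk-cvg}.

\begin{proof}[Proof of Theorem~\ref{thm-1}(i)]
By Jensen's inequality we may assume $p\le2$. Suppose that a sample path on which the preceding lemmas hold is unbounded. Let $\ell\to\infty$ along integers with $\alpha_\ell\gamma(\ell)\to0$, and let $m=m(\ell)$ be the first index with $u_m+C_2>\ell$. Then $m\to\infty$. Lemma~\ref{lem-fast} at time $m-1$ gives $(m-1)^\theta\le\ell\gamma(\ell)\le\ell^{1+b}$ for large $\ell$. Hence $t(m)=o(\ell)$ by Lemma~\ref{lem-basic}(i).

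Fix $w>0$. For large $\ell$ in our sequence, $a_p^{1/p}\gamma(\ell)\sup_kK_k\le w/\alpha_\ell$. Since $u_k\le\ell$ for $k<m$, Lemmas~\ref{lem-slow}, \ref{lem-basic}(ii), and~\ref{lem-reg}(ii) give
\[
\ell-C_2<u_m\le o(\ell)+\frac dp\sum_{k\ge0}\ln\big(1+(w\alpha_k/\alpha_\ell)^p\big)=\Big(\frac{\pi dw}{p\sin(\pi/p)}+o(1)\Big)\ell.
\]
This is false for small $w$.
\end{proof}

\subsection{Removing the Drift and Completing the Proof}\label{sec-drift}

For $p=2$, Lemma~\ref{lem-slow} compares $u_n$ with the recursion \eqref{eq-rec} plus a drift term $C_1\alpha_n$. This term is not summable, and for an irregular $\gamma$ it can dominate over long periods. The next, deterministic lemma shows that an arbitrarily small increase of $\kappa$ makes up for it. The same lemma will let us overcome the drift in Section~\ref{sec-instab}.

Fix a sample path of the schedule on which Lemma~\ref{lem-basic}(ii) holds, and put $S_n:=\sum_{k\ge n}\beta_k^2$. By Lemma~\ref{lem-basic},
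\begin{equation}\label{eq-S}
S_n\le n^{-1/2}\quad\text{for all large }n.
\end{equation}

\begin{lemma}\label{lem-drift}
Let $0<\kappa<\kappa'$, $C_1\ge0$, and $\vartheta\in(0,\frac12]$. Suppose that a sequence $V_n\ge0$ satisfies, for all large $n$,
\begin{equation}\label{eq-V}
V_{n+1}\le V_n+\psi\big(\kappa\beta_n\gamma(V_n)\big)+C_1\alpha_n\qquad\text{and}\qquad\gamma(V_n)\ge n^\vartheta.
\end{equation}
Then \eqref{eq-rec} with parameter $\kappa'$ has a solution $\{W_n\}$ with $\alpha_n\gamma(W_n)^2\to\infty$. In particular, $W_n\to\infty$.
\end{lemma}

\begin{proof}
It suffices to construct the solution from some time $n_0$ on, because the solution started at time $0$ from the value $W_{n_0}$ dominates it. Choose $\mu,z_0\in(0,1)$ such that
\begin{equation}\label{eq-mu}
(1-\mu)^2\kappa'^2>\kappa^2\qquad\text{and}\qquad\tfrac12(1-\mu)\kappa'^2z^2\le\psi(\kappa'z)\le1\ \text{ for }0\le z\le z_0.
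\end{equation}
Call an index $n$ \emph{good} if $W_n\ge V_n$ and $\beta_n\gamma(W_n)\ge z_0$. We will prove the following claim for all $n\ge n_0$, where $n_0$ does not depend on the solution $W$:
\begin{quote}
If $n$ is good, then there is a good $n'\ge2n$ with $\alpha_k\gamma(W_k)^2\ge\sqrt n$ for $n\le k<n'$.
\end{quote}
By \eqref{eq-V}, $\gamma$ is unbounded, so a large $W_{n_0}$ makes $n_0$ good. The lemma then follows by iterating the claim.

Let $n$ be good and large. Fix an integer $A\ge5b^2/\vartheta$, with $b$ from Lemma~\ref{lem-basic}(i), and put $m:=n^A$. Note that $A\ge10b^2$ and $t(m)=O(n^{1/4})$. Below, $c_1,c_2$ are positive constants independent of $n$ and $W$.

\smallskip\noindent\emph{Step 1: by time $2n$, $W$ gains a lead that covers the drift up to time $m$.}
Whenever $W_k\ge V_k$, \eqref{eq-gain} and the monotonicity of $\gamma$ give
\[
W_{k+1}-V_{k+1}\ge W_k-V_k+\eta_0\min\{1,\beta_k^2\gamma(W_k)^2\}-C_1\alpha_k.
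\]
For $n\le k<2n$, we have $\beta_k\ge\alpha_{2n}\ge c\beta_n/C$, and hence $\beta_k\gamma(W_k)\ge cz_0/C$. Since $\alpha_k\to0$, the lead grows by at least a constant $c_1$ at each of these steps. So $W_{2n}-V_{2n}\ge c_1n\ge1+C_1t(m)$. Afterward the lead shrinks by at most $C_1\alpha_k$ per step. Therefore
\begin{equation}\label{eq-lead}
W_k-1\ge\hat V_k:=V_k+C_1\big(t(m)-t(k)\big),\qquad2n\le k\le m.
\end{equation}

\smallskip\noindent\emph{Step 2: another good index follows.}
Let $r>2n$ be the first index with $S_r<\mu S_{2n}$. Since $S_{2n}\ge2n\alpha_{4n}^2$, Lemma~\ref{lem-basic}(i) gives
\begin{equation}\label{eq-Sk}
S_k\ge\mu S_{2n}\ge c_2n\alpha_n^2\ge n^{-2b}\qquad\text{for all }k<r.
\end{equation}
With \eqref{eq-S}, this yields $r-1\le n^{4b}$, so $r\le n^{5b}\le m$.

Define the strictly increasing function $\Phi(v):=\int_0^v\gamma(s)^{-2}ds$. For $2n\le k<m$, \eqref{eq-V} and $\psi(z)\le z^2/2$ give $\hat V_{k+1}-\hat V_k\le\frac12\kappa^2\beta_k^2\gamma(\hat V_k)^2$, and so $\Phi(\hat V_{k+1})-\Phi(\hat V_k)\le\frac12\kappa^2\beta_k^2$. Summing and using \eqref{eq-lead}, we obtain
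\begin{equation}\label{eq-PhiV}
\Phi(V_m)\le\Phi(W_{2n}-1)+\tfrac12\kappa^2S_{2n}.
\end{equation}
Now suppose that $\beta_k\gamma(W_k)<z_0$ for all $2n\le k<r$. For these $k$, \eqref{eq-mu} gives $W_{k+1}-1\le W_k$ and
\[
\Phi(W_{k+1}-1)-\Phi(W_k-1)\ge\frac{W_{k+1}-W_k}{\gamma(W_k)^2}\ge\tfrac12(1-\mu)\kappa'^2\beta_k^2.
\]
Since $S_{2n}-S_r>(1-\mu)S_{2n}$, summation gives $\Phi(W_r-1)>\Phi(W_{2n}-1)+\frac12\kappa^2S_{2n}$. By \eqref{eq-PhiV}, $W_r>V_m$. Consequently,
\[
\beta_r\gamma(W_r)\ge r^{-b}m^\vartheta\ge n^{A\vartheta-5b^2}\ge1>z_0.
\]
In every case, then, some $n'\in[2n,r]$ has $\beta_{n'}\gamma(W_{n'})\ge z_0$. This $n'$ is good by \eqref{eq-lead}.

\smallskip\noindent\emph{Step 3: the bound between good indices.}
Let $n\le k<n'$. Then $\alpha_k\ge n^{-5b^2}\ge m^{-1/2}\ge S_m$. By \eqref{eq-Sk} and the monotonicity of the stepsizes,
\[
c_2n\alpha_n^2\le S_k\le C^2\alpha_k\,t(m)+S_m\le\alpha_k\big(C^2t(m)+1\big).
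\]
Since $\gamma(W_k)\ge\gamma(W_n)\ge z_0/(C\alpha_n)$, we conclude that
\[
\alpha_k\gamma(W_k)^2\ge\frac{c_2z_0^2\,n}{C^2(C^2t(m)+1)}\ge\sqrt n
\]
for large $n$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-2}(i)]
Suppose that a sample path on which the preceding lemmas hold is unbounded and has $\bar K<\kappa^*$. Choose $\bar K<\kappa<\kappa'<\kappa^*$. Since $K_k\le\kappa$ for large $k$, Lemma~\ref{lem-slow} with $p=2$ and an enlarged $C_0$ gives
\[
u_n\le C_0+C_1t(n)+\sum_{k<n}\psi\big(\kappa\beta_k\gamma(u_k)\big),\qquad n\ge0.
\]
Define $V_0:=C_0+C_2$ and $V_{n+1}:=V_n+\psi(\kappa\beta_n\gamma(V_n))+C_1\alpha_n$. By induction, $V_n\ge u_n+C_2$. Lemma~\ref{lem-fast} then gives $V_n\gamma(V_n)\ge n^{1/4}$ for large $n$. On the other hand, since $\{V_n\}$ is nondecreasing,
\[
V_n\le V_0+C_1t(n)+\tfrac12\kappa^2S_0\,\gamma(V_n)^2.
\]
At any $n$ with $\gamma(V_n)<n^{1/16}$, this gives $V_n\gamma(V_n)=O(n^{3/16})$, so there are only finitely many such $n$. Thus \eqref{eq-V} holds with $\vartheta=1/16$. By Lemma~\ref{lem-drift}, \eqref{eq-rec} has an unbounded solution at the parameter $\kappa'<\kappa^*$, which is a contradiction.
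\end{proof}

\section{Instability Analysis}\label{sec-instab}

We now construct the examples that match the preceding results, and then evaluate $\kappa^*$. In all the examples, $\epsilon_n=0$, $x_0$ is deterministic, and each $M_n$ takes finitely many values and is thus integrable.

\subsection{Constructing Divergent Examples}

The first example relies on repeated overshooting, the mechanism by which Euler schemes with superlinear coefficients diverge \cite{HJK11}. The second uses rare large jumps and is of a standard type; compare \cite[Theorem~2.2]{NNNM26}.

\begin{proof}[Proof of Theorem~\ref{thm-1}(ii)]
Let $\mathbf e:=(1,\ldots,1)/\sqrt d$ and $\bar\alpha:=\sup_n\alpha_n$. By Assumption~\ref{as-ss}(i), there is a constant $c_0>0$ such that $\|D_n\mathbf e\|\ge d^{-1/2}\min_{k\le n}\alpha_k\ge c_0\alpha_n$ for all $n$ and all schedules.

Suppose $\ug>0$, so that $g:=\inf_n\alpha_n\gamma(n)>0$. Let $\zeta_1,\zeta_2,\ldots$ be independent fair signs, and put
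\begin{equation}\label{eq-sign}
M_{n+1}:=K\jb{x_n}\gamma(u_n)\,\zeta_{n+1}\mathbf e,\qquad\text{where }K:=(4+L\bar\alpha)/(c_0g).
\end{equation}
This noise satisfies $G(p,\gamma)$ for every $p$. If $u_n\ge n$, then $\|x_{n+1}\|\ge(c_0gK-1-L\bar\alpha)\jb{x_n}=3\jb{x_n}$, so $u_{n+1}\ge n+1$. Since $u_0\ge0$, we get $\jb{x_n}\ge e^n$ for all $n$.

Suppose $p=1$. Let $r_n:=\alpha_n/t(n+1)\le1$, so that $\sum_nr_n=\infty$ by the Abel--Dini theorem. Let the $M_{n+1}$ be independent, equal to $\pm\gamma(0)\mathbf e/r_n$ with probability $r_n/2$ each, and equal to $0$ otherwise. Then $G(1,\gamma)$ holds with $K_n=1$. By the Borel--Cantelli lemma, a.s., $\|D_nM_{n+1}\|\ge c_0\gamma(0)t(n+1)$ infinitely often. By \eqref{eq-alg}, this is impossible if $\{x_n\}$ is bounded.
\end{proof}

To reach the exact constant, we need a noise that turns all of its variance into a sure increase of $\|x_n\|^2$. We obtain it by prescribing the modulus of one component and randomizing only its sign. This is the device used to realize a given process as the absolute value of a martingale; see Gilat \cite{Gil77}.

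\begin{proof}[Proof of Theorem~\ref{thm-2}(ii)]
At iteration $n$, let $i$ be the least index in $Y_n$ with $\alpha_{\nu(n,i)}=\beta_n$, and define the $\F_n$-measurable quantities
\[
y:=x_n+D_nh(x_n),\qquad\sigma:=K\beta_n\jb{x_n}\gamma(u_n),\qquad\varrho:=\big(y(i)^2+\sigma^2\big)^{1/2}.
\]
Let $M_{n+1}(j):=0$ for $j\ne i$. Conditionally on $\F_n$, let
\begin{equation}\label{eq-noise}
M_{n+1}(i):=\frac{\pm\varrho-y(i)}{\beta_n}\qquad\text{with probability}\quad\frac12\Big(1\pm\frac{y(i)}\varrho\Big).
\end{equation}
Then $x_{n+1}(i)=\pm\varrho$ has conditional mean $y(i)$ and conditional variance $\sigma^2$. So $M_{n+1}$ is centered and satisfies $G(2,\gamma)$ with $K_n=K$. For either sign,
\[
\jb{x_{n+1}}^2=\jb{y}^2+\sigma^2.
\]
We draw two consequences. First, since $\jb y\ge(1-L\beta_n)\jb{x_n}$ and $\ln(1-a)\ge-2a$ for $0\le a\le\frac12$,
\begin{equation}\label{eq-lower}
u_{n+1}\ge u_n+\psi\big(K\beta_n\gamma(u_n)\big)-2L\beta_n\qquad\text{whenever }L\beta_n\le\tfrac12.
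\end{equation}
Second, since $\jb{x_{n+1}}\ge\sigma$,
\begin{equation}\label{eq-early}
u_n\ge u_0+\sum_{k<n}\ln\big(K\beta_k\gamma(0)\big)\qquad\text{for all }n.
\end{equation}

Fix a sample path of the schedule on which Lemma~\ref{lem-basic}(ii) holds and $\kappa^*<K$. Choose $\kappa^*<\kappa<\kappa'<K$, and let $\{U_n\}$ be an unbounded solution of \eqref{eq-rec} with parameter $\kappa$. For every $n$,
\[
\tfrac12\kappa^2\gamma(U_n+1)^2S_n\ge1,
\]
for otherwise induction would give $U_k\le U_n+1$ for all $k\ge n$. In view of \eqref{eq-S}, the sequence $V_n:=U_n+1$ therefore satisfies \eqref{eq-V} with $C_1=0$ and $\vartheta=1/5$.

Let $\{W_n\}$ be the solution given by Lemma~\ref{lem-drift}. We have $\beta_n\to0$ and $\beta_n\gamma(W_n)^2\to\infty$. So by \eqref{eq-gain}, there is an $n_1$ such that for $n\ge n_1$, $L\beta_n\le\frac12$ and
\[
\psi\big(K\beta_n\gamma(W_n)\big)-2L\beta_n\ge\psi\big(\kappa'\beta_n\gamma(W_n)\big)=W_{n+1}-W_n.
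\]
By \eqref{eq-early}, there is an $R$, independent of the noise values, such that $\|x_0\|\ge R$ implies $u_{n_1}\ge W_{n_1}$. Then \eqref{eq-lower} and induction give $u_n\ge W_n$ for all $n\ge n_1$. Hence $\|x_n\|\to\infty$.
\end{proof}

\subsection{Evaluating the Critical Intensity}

The minimum in \eqref{eq-ks} is attained at a unique point $\ws$, because the stationarity equation $\ln y=2-2/y$ for $y=1+w^2$ has exactly one root $y>1$. Thus $\psi(z)\le z/\ks$ for $z>0$, with equality only at $z=\ws$.

We will also use the following comparison principle, which is immediate by induction. For a sequence $H_n\ge0$,
\begin{equation}\label{eq-compare}
\inf_n\Big(\sum_{k<n}\psi\big(\kappa\beta_k\gamma(H_k)\big)-H_n\Big)>-\infty\quad\Longrightarrow\quad U_n\ge H_n\text{ for all $n$, if $U_0$ is large.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-3}]
Fix a sample path of the schedule that satisfies Assumption~\ref{as-us}(i).

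\smallskip\noindent(i) \emph{Upper bound.} Let $\kappa>\ks$ and $v:=\ws/\kappa$, so that $\psi(\kappa v)>v$. Take $H_n:=v\,\nu(n,1)$. Keeping only the iterations that update the first component, we get
\[
\sum_{k<n}\psi\big(\kappa\beta_k\gamma(H_k)\big)\ge\sum_{j<\nu(n,1)}\psi\big(\kappa\alpha_j\gamma(vj)\big).
\]
Since $\ug=1$ and $\alpha_j/\alpha_{[vj]}\to v$, we have $\liminf_j\alpha_j\gamma(vj)\ge v$. So the right side exceeds $H_n$ for large $n$, and \eqref{eq-compare} gives an unbounded solution. Hence $\kappa^*\le\ks$.

\emph{Lower bound.} Let $\kappa<w<2/(\pi d)$, and let $\ell\to\infty$ along integers with $\alpha_\ell\gamma(\ell)\to1$. Suppose that $\{U_n\}$ is unbounded, and let $m$ be the first index with $U_m>\ell$. For large $\ell$, Lemmas~\ref{lem-basic}(ii) and~\ref{lem-reg}(ii) give
\[
\ell<U_m\le U_0+d\sum_{k\ge0}\psi(w\alpha_k/\alpha_\ell)=\big(\pi dw/2+o(1)\big)\ell,
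\]
which is false. Hence $\kappa^*\ge2/(\pi d)$.

\emph{Attainment.} Choose integers $\ell_1<\ell_2<\cdots$ such that $\ell_{j+1}/\ell_j\to\infty$ and $\alpha_n$ is nonincreasing for $n\ge\ell_1$. Let $\gamma(u):=1/\alpha_{\ell_j}$, where $j$ is the least index with $u\le\ell_j$. Then $\ug=1$. Given $\kappa>2/(\pi d)$, choose $0<a<a'<\infty$ with $d\int_a^{a'}\psi(\kappa/s)\,ds>1$.

Let $n_j$ be the first time with $\min_i\nu(n_j,i)\ge a'\ell_j$. By Assumption~\ref{as-us}(i), $n_j=O(\ell_j)$, so $n_j\le a\ell_{j+1}$ for large $j$. Thus every component uses every stepsize $\alpha_k$ with $a\ell_{j+1}\le k<a'\ell_{j+1}$ during $[n_j,n_{j+1})$. If the sets $Y_n$ are singletons, these uses occur at distinct iterations. So for large $j$, $U_{n_j}>\ell_j$ implies
\[
U_{n_{j+1}}\ge d\sum_{a\ell_{j+1}\le k<a'\ell_{j+1}}\psi(\kappa\alpha_k/\alpha_{\ell_{j+1}})>\ell_{j+1},
\]
by Lemma~\ref{lem-reg}(ii). A large $U_0$ therefore gives an unbounded solution.

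\smallskip\noindent(ii) In the rest of the proof, $\alpha_n\gamma(n)\to1$. By Lemma~\ref{lem-reg}(i) and the monotonicity of $\gamma$, we then have $\alpha_n\gamma(vn)\to v$ for every $v>0$, and $1/\gamma(s)\sim\alpha_{[s]}$ as $s\to\infty$.

Let $\{U_n\}$ be an unbounded solution of \eqref{eq-rec}. We first show that it grows at least linearly. Choose $v_0\in(0,1)$ with $2\kappa^2C^2v_0<1$. If $U_n\le v_0n$ and $m>n$ is the first index with $U_m>2v_0n$, then
\[
v_0n<U_m-U_n\le\tfrac12\kappa^2\gamma(2v_0n)^2S_n\le\big(2\kappa^2C^2v_0^2+o(1)\big)n,
\]
where we used $\sum_{k\ge n}\alpha_k^2\sim n\alpha_n^2$. This is impossible for large $n$. Hence
\begin{equation}\label{eq-lin}
U_n>v_0n\quad\text{for all large }n.
\end{equation}
Next, $\psi(z)\le z/\ks$ gives $\int_{U_k}^{U_{k+1}}ds/\gamma(s)\le\kappa\beta_k/\ks$. By \eqref{eq-lin} and Lemma~\ref{lem-basic}(ii), for large $n$,
\[
\int_{U_0}^{v_0n}\frac{ds}{\gamma(s)}\le\frac{\kappa}{\ks}\sum_{k<n}\beta_k\le\frac{d\kappa}{\ks}\,t(n).
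\]
The left side is asymptotic to $t([v_0n])$, and hence to $t(n)$ by Assumption~\ref{as-ss}(iii). Thus $\kappa\ge\ks/d$, which proves $\kappa^*\ge\ks/d$. The upper bound is contained in (i).

\smallskip\noindent(iii) By Lemma~\ref{lem-reg}(i), $\alpha_{\nu(n,i)}/\alpha_n\to1/q_i$. So for each $v>0$, $\beta_n\gamma(vn)-v/\uq(Y_n)\to0$, and
\begin{equation}\label{eq-avg}
\frac1n\sum_{k<n}\psi\big(\kappa\beta_k\gamma(vk)\big)\to\Psi(\kappa v).
\end{equation}
The ratio $w/\Psi(w)$ tends to infinity as $w\to0$ and as $w\to\infty$, so it has a minimum. If $\kappa$ exceeds this minimum, then $\Psi(\kappa v)>v$ for some $v>0$. In that case \eqref{eq-avg} and \eqref{eq-compare} with $H_n=vn$ give an unbounded solution.

Conversely, let $\{U_n\}$ be unbounded, and put $v:=\limsup_nU_n/n$. By \eqref{eq-lin}, $v>0$. To see that $v<\infty$, note that \eqref{eq-potter} gives $\beta_k\gamma(u)\le A_1(1+u/(k+1))^2$ for some $A_1$ and all $k,u\ge0$. Since $\psi(z)\le\ln(1+z)$, it follows that for some $A_2$,
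\[
U_{k+1}-U_k\le A_2+\frac{U_k}{2(k+1)}.
\]
By induction, $U_k\le(k+1)\max\{U_0,2A_2\}$, so $v<\infty$. For any $v'>v$, we have $U_k\le v'k$ for large $k$, and \eqref{eq-avg} gives $v\le\Psi(\kappa v')$. Letting $v'\downarrow v$, we obtain $\kappa\ge w/\Psi(w)$ at $w=\kappa v$. This proves \eqref{eq-formula}.

It remains to identify the extreme cases. If $i$ minimizes $q_i$, then $\uq(Y)=q_i$ for every $Y\ni i$. So $\Psi(w)\ge q_i\psi(w/q_i)$, with strict inequality unless $q_i=1$. Taking $w=q_i\ws$ shows that $\kappa^*<\ks$ unless $q(\I)=1$, in which case $\Psi=\psi$. At the other end,
\[
\Psi(w)\le\frac w\ks\sum_Y\frac{q(Y)}{\uq(Y)}\le\frac w\ks\sum_Y\sum_{i\in Y}\frac{q(Y)}{q_i}=\frac{dw}\ks.
\]
The second inequality is an equality exactly when $q$ is carried by singletons. The first is then an equality exactly when $w/q_i=\ws$ for all $i$. This is possible for some $w$ if and only if all the $q_i$ equal $1/d$.
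\end{proof}

\section{Discussion}\label{sec-disc}

We have determined how far the growth and moment conditions on the noise in \cite{YWS23,YWS24} can be relaxed. The bias must remain linear in the iterates. The centered noise has room for an extra factor, which is $\ln\|x\|$ for stepsizes $1/n$, and $\ln\|x\|\cdot\ln\ln\|x\|$ for stepsizes $1/(n\ln n)$. Stronger distributional assumptions do not change this order. The noise \eqref{eq-sign} is a fixed function of $x_n$ and an i.i.d.\ input, and it obeys its growth bound surely. It thus differs from the models of \cite{Bor98} and \cite{Bha11} only in lacking their global Lipschitz and linear bounds.

For stochastic differential equations, the standard non-explosion criteria allow a diffusion coefficient of order about $\|x\|\sqrt{\ln\|x\|}$ \cite{FaZ05}. That order corresponds to replacing $\psi(z)$ by $z^2/2$ in \eqref{eq-rec} and passing to continuous time. The discrete algorithm tolerates more because one large perturbation raises $\ln\|x\|$ only logarithmically.

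Part of the factor $d$ in Theorem~\ref{thm-3} arises because $G(2,\gamma)$ lets the whole variance fall on the component being updated. If the same bound is imposed on each component separately, the proof of Theorem~\ref{thm-2} applies with the Frobenius norm of $D_n$ as $\beta_n$, and with \eqref{eq-noise} used in every updated component, each with its own stepsize. The synchronous threshold then becomes $\ks/\sqrt d$, while the threshold for uniform single-component updates stays at $\ks/d$. Asynchrony lowers the threshold under either normalization.

Two questions are left open. We have not found the exact constant for $p\ne2$, and we have settled the case $K=\kappa^*$ only in the setting of Cor.~\ref{cor-1}.

\appendix
\section*{Appendix: Divergence at the Critical Intensity}

\begin{proof}[Proof of Cor.~\ref{cor-1}]
Here $\gamma(u)=1+u$ and $\alpha_n\gamma(n)=1$. By the law of the iterated logarithm for finite Markov chains, almost surely,
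\[
\sum_{k<n}\ind\{Y_k=Y\}=q(Y)\,n+O(n^{2/3})\quad\text{for all }Y.\tag{A.1}
\]
So $\nu(n,i)/n\to q_i>0$. Since $N(n,s)/n\to e^s$, both sums in Assumption~\ref{as-us}(ii) tend to $s$, and Assumption~\ref{as-us} holds. Theorems~\ref{thm-2}(i) and~\ref{thm-3}(iii) now give stability for $K<\kappa^*$. For $K\ge\kappa^*$, it suffices to show that the noise \eqref{eq-noise} with intensity exactly $\kappa^*$ causes divergence with positive probability from some $x_0$.

Let $w$ attain the minimum in \eqref{eq-formula}, and put $v:=\Psi(w)=w/\kappa^*$. Stationarity at $w$ gives $\kappa^*\Psi'(w)=1$. Take $H_k:=vk+k^{3/4}$. By (A.1), $\beta_k=(1+O(k^{-1/3}))/(k\,\uq(Y_k))$, so
\[
\kappa^*\beta_k\gamma(H_k)=\frac{w+\kappa^*k^{-1/4}}{\uq(Y_k)}+O(k^{-1/3}).
\]
Since $\psi$ has bounded first and second derivatives,
\[
\psi\big(\kappa^*\beta_k\gamma(H_k)\big)=\psi\Big(\frac w{\uq(Y_k)}\Big)+\frac{\kappa^*k^{-1/4}}{\uq(Y_k)}\,\psi'\Big(\frac w{\uq(Y_k)}\Big)+O(k^{-1/3}).
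\]
Summation by parts and (A.1) give $\sum_{1\le k<n}k^{-1/4}\ind\{Y_k=Y\}=\frac43q(Y)n^{3/4}+O(n^{5/12})$. Also, $\sum_{k<n}\beta_k=O(\ln n)$. Therefore
\[
\sum_{k<n}\Big(\psi\big(\kappa^*\beta_k\gamma(H_k)\big)-2L\beta_k\Big)=\Psi(w)\,n+\tfrac43\kappa^*\Psi'(w)\,n^{3/4}+O(n^{2/3})=H_n+\tfrac13n^{3/4}+O(n^{2/3}).
\]
The left side minus $H_n$ is thus bounded below. Choose $n_1$ with $L\beta_n\le\frac12$ for $n\ge n_1$. By \eqref{eq-lower} and induction, $u_n\ge H_n$ for all $n\ge n_1$, provided that $u_{n_1}$ is large enough. By \eqref{eq-early}, this proviso holds once $\|x_0\|$ exceeds an a.s.\ finite number determined by the schedule. Hence the probability that $\|x_n\|\to\infty$ tends to $1$ as $\|x_0\|\to\infty$.
\end{proof}

\end{document}
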